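\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dk}{\Delta(K)}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{On the Sharp Rate of Convergence of Markov Chain Games with Bounded Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Markov chain game, one player of a repeated zero-sum game privately observes a finite Markov chain that determines the payoffs. Shaiderman (2025) showed that for an ergodic chain the $\delta$-discounted value is within $O((1-\delta)\log\frac1{1-\delta})$ of its limit, and left the tightness of this bound open. We determine the worst-case error over all finite games with payoffs in $[0,1]$ and mixing time at most a fixed $\tau\ge5$. Its exact order is $(1-\delta)\log\frac1{1-\delta}$, already at the invariant prior. Over reversible chains and arbitrary priors, its exact order is $(1-\delta)\log^*\frac1{1-\delta}$, where $\log^*$ is the iterated logarithm. The extremal games necessarily vary with $\delta$, and we also find the sharp dependence on the smallest invariant probability. The upper bounds extend to incomplete information on both sides with independent ergodic chains. Both the upper and the lower bounds extend to Markovian persuasion with a Lipschitz utility.

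\medskip
\noindent\textbf{MSC2020 Subject Classification:} 91A25, 91A27, 91A28, 60J10
\end{abstract}

\section{Introduction}

\textbf{Markov chain games.}
A player who acts on private information gives some of it away. When the information concerns an ergodic Markov chain, the loss is temporary: she can stop using what she knows, and wait until her opponent's knowledge is out of date. In the Markov chain games of Renault \cite{Renault}, this is why the discounted value $V_\delta$ tends to a number $V_\infty$ that does not depend on the prior. The same holds in Markovian persuasion (Lehrer and Shaiderman \cite{LS}).

Shaiderman \cite[Theorems 3 and 5]{Sh} made this quantitative. For both models he used the mixing time of the chain to prove
\begin{equation}\label{eq:source}
\sup_q|V_\delta(q)-V_\infty|=O\Big((1-\delta)\log\frac1{1-\delta}\Big)
\qquad\text{for } 1-\delta<\tfrac12\pmin ,
\end{equation}
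where $\pmin$ is the smallest invariant probability and the constant depends on the chain. He suggested that the mixing properties of the chain affect the rate, and left open whether \eqref{eq:source} is tight. We find out exactly what rate a bound on the mixing time guarantees.

\textbf{The main results.}
Consider all finite games with payoffs in $[0,1]$ whose chain has mixing time at most a fixed $\tau\ge5$ and satisfies $\pmin\ge c$. Put $R=\min\{1/(1-\delta),\,1/c\}$. For $R$ above an absolute constant, the worst-case distance between $V_\delta$ and $V_\infty$ is as follows, with constants depending only on $\tau$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & worst prior & invariant prior\\ \hline
all ergodic chains & $\Theta((1-\delta)\log R)$ & $\Theta((1-\delta)\log R)$\\
reversible ergodic chains & $\Theta((1-\delta)\log^* R)$ & $O(1-\delta)$
\end{tabular}
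\end{center}
The main contributions are the two lower bounds. Theorem \ref{thm:log} shows that the logarithm in \eqref{eq:source} cannot be improved uniformly over chains that mix in five steps, even in the range of $\delta$ stated there. Theorem \ref{thm:star} shows that an iterated logarithm is unavoidable for reversible chains. Theorem \ref{thm:upper} gives the matching upper bounds. For one fixed chain $R$ is bounded, so the error is eventually $O(1-\delta)$. The lower bounds are therefore statements about families of games. Our examples have at most $R$ states, but much larger action sets.

\textbf{The technique of random forecast trees.}
In both examples the informed player picks a forecast of the current state from a catalogue, and her opponent may bet against it. The catalogue is a tree, and each forecast is the empirical distribution of many independent simulations of the chain along the branch leading to it. The informed player can descend this tree while forecasting accurately. Because the tree is random, she cannot cheaply correct even a very small inaccuracy. In this way, events of exponentially small probability, which the mixing time ignores, have a lasting effect on payoffs.

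\textbf{Connection to two-sided games and to persuasion.}
It is also asked in \cite{Sh} whether similar rates hold in the model of Gensbittel and Renault \cite{GR}, where each player observes a chain. We prove the upper bounds in that model, which answers this question for ergodic chains. Theorem \ref{thm:pers} carries the table over to Markovian persuasion with a Lipschitz utility.

\textbf{Additional related literature.}
The closest earlier result is \eqref{eq:source}. The waiting argument appears in \cite[Example C]{GR}. For a constant state, as in Aumann and Maschler \cite{AM}, the effect of a large state space on the error term was studied by Neyman \cite{Neyman} and Sandomirskiy \cite{Sand}. Recent quantitative work under mixing assumptions treats other models: Chatterjee, Lurie, Saona and Ziliotto \cite{CLSZ} approximate the value of hidden stochastic games under a Doeblin condition, and Shaiderman and Solan \cite{SS} prove geometric convergence in a prediction problem with a terminal payoff.

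Several of our ingredients come from other fields. The chain in Theorem \ref{thm:log} combines the winning streak chain (see \cite{LP}) with authentication by finite geometries, due to Gilbert, MacWilliams and Sloane \cite{GMS}. The graph in Theorem \ref{thm:star} is an affine form of the polarity graph \cite{ERS}. Both chains mix quickly, although two copies can hardly be made to meet without knowledge of the future. A separation of this kind was found by Kumar and Ramesh \cite{KR}. The random trees are in the spirit of tree codes \cite{Schulman}, and the upper bounds use the idea of strong stationary times \cite{AD}.

\textbf{Organization of the paper.}
Section \ref{sec:model} describes the model and Section \ref{sec:results} states the results. Section \ref{sec:tools} collects the common tools. Sections \ref{sec:log} to \ref{sec:pers} prove the four theorems in order.

\section{The Model}\label{sec:model}

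\subsection{The Markov Chain Game}

A \emph{Markov chain game} consists of a finite state space $K$, a stochastic matrix $M$ on $K$, finite action sets $I$ and $J$, and payoffs $G^\ell(i,j)$ for $\ell\in K$, $i\in I$, $j\in J$. Payoffs lie in $[0,1]$ unless stated otherwise. The states $(X_t)_{t\ge1}$ form a Markov chain with matrix $M$ and prior $p\in\dk$. At stage $t$, Player 1 observes $X_t$. The players then simultaneously choose $i_t\in I$ and $j_t\in J$, and Player 2 pays $G^{X_t}(i_t,j_t)$ to Player 1. Actions are public. Player 2 observes neither states nor payoffs.

We write $V_\delta(p)$ for the value when stage $t$ has weight $(1-\delta)\delta^{t-1}$. We write $S_n(p)$ for the value when the payoff is the \emph{sum} of the first $n$ stage payoffs.

In a \emph{two-sided} game \cite{GR}, Player 2 privately observes an independent chain with matrix $M'$ on a finite set $K'$, and payoffs depend on both states. The values are then functions of the pair of priors $(p,q)$. The one-sided game is the case $|K'|=1$.

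All chains below are ergodic, that is, irreducible and aperiodic. In this case $S_n/n$ and $V_\delta$ converge uniformly to the same constant $V_\infty$; see \cite[Example C]{GR} and \cite[Proposition 3.3]{Zil}. We study
\[
\Err(\delta):=\sup|V_\delta-V_\infty|,
\]
where the supremum is over all priors.

\subsection{The Mixing Parameters}

Let $\|p-q\|=\max_{A\subseteq K}|p(A)-q(A)|$ be the total variation distance, and let $\mathbf e_\ell$ be the Dirac measure at $\ell$. Let $\pi$ be the invariant distribution of $M$, and set
\[
\pmin=\min_{\ell}\pi(\ell),\qquad
\tmix=\min\{t\ge1:\ \|pM^t-\pi\|\le1/4\text{ for all }p\}.
\]
The chain is \emph{reversible} if $\pi(\ell)M(\ell,\ell')=\pi(\ell')M(\ell',\ell)$ for all $\ell,\ell'$. For an integer $\tau\ge\tmix$, any two rows of $M^\tau$ are within $1/2$ of each other. Hence (see \cite[Chapter 4]{LP})
\begin{equation}\label{eq:mix}
\|pM^t-qM^t\|\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for all }p,q\in\dk,\ t\ge0 .
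\end{equation}
Logarithms are in base $2$, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a number at most $1$. Note that $\log^*\lceil x\rceil=\log^*x$.

\section{Main Results}\label{sec:results}

\subsection{The Necessity of the Logarithm}

\begin{theorem}\label{thm:log}
There are absolute constants $\alpha>0$ and $R_0$ with the following property. For every $R\ge R_0$ there is a one-sided Markov chain game with $\tmix\le5$ and $\pmin\ge1/R$ such that
\[
V_\delta(\pi)-V_\infty\ge\alpha(1-\delta)\log R\qquad\text{whenever }0<1-\delta\le1/R .
\]
\end{theorem}

The choice $1-\delta=1/(4R)$ lies in the range of \eqref{eq:source} and gives an error of order $(1-\delta)\log\frac1{1-\delta}$. This error occurs on the trajectory $\delta\mapsto V_\delta(\pi)$, which is shown in \cite{Sh} to be non-increasing.

\medskip\noindent\textbf{The idea of the proof.}
Player 1 earns a total bonus of order $\log T$ for $T$ consecutive accurate forecasts. From the prior $\pi$ she can collect it once. Before collecting it again, she must let her opponent's belief return to $\pi$. At each step the chain keeps all of its memory with probability $1/2$, so $k$ stages of waiting leave an inaccuracy of about $2^{-k}$. If that inaccuracy persists for $T$ stages, a restart costs about $\min_k(k+T2^{-k})\approx\log T$. The difficulty is to exclude cheaper repairs, in which she waits in many short spells or only on rare events. Player 2 excludes all of them by keeping a double-or-nothing account of her false forecasts.

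\subsection{The Effect of Reversible Dynamics}

\begin{theorem}\label{thm:star}
There are absolute constants $\alpha>0$ and $R_0$ with the following property. For every $R\ge R_0$ there is a one-sided Markov chain game with a reversible chain, $\tmix\le5$ and $\pmin\ge1/R$ such that
\[
\Err(\delta)\ge\alpha(1-\delta)\log^* R\qquad\text{whenever }0<1-\delta\le1/R .
\]
\end{theorem}

\noindent\textbf{The idea of the proof.}
A reversible chain with bounded mixing time can be restarted exactly at bounded cost. The error must therefore come from a prior that is much better than $\pi$. We start the chain at a rare state, where it stays for $n$ steps with probability $2^{-n}$. The forecasts keep track of this event, which is worth about $2^{-n}$ per stage for the next $2^n$ stages. This yields a constant gain on each of the intervals $[n,n+2^n)$, and about $\log^*T$ such intervals fit one after another into $T$ stages.

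\subsection{Matching Upper Bounds}

\begin{theorem}\label{thm:upper}
Consider a one-sided or two-sided Markov chain game in which each chain is ergodic and satisfies $\tmix\le\tau$ and $\pmin\ge c>0$. Let $\delta\in[0,1)$ and $R=\min\{1/(1-\delta),1/c\}$.
\begin{enumerate}
\item We have $\Err(\delta)\le21\tau(1-\delta)(2+\log R)$.
\item If each chain is reversible, then $\Err(\delta)\le72\tau(1-\delta)(1+\log^*R)$.
\item If the game is one-sided and the chain is reversible, then $0\le V_\delta(\pi)-V_\infty\le8\tau(1-\delta)$.
\end{enumerate}
\end{theorem}

For this $R$ we have $1/R\ge c$ and $1-\delta\le1/R$. So Theorems \ref{thm:log} to \ref{thm:upper} give the table in the introduction. Dropping the restriction on $\pmin$, we obtain the following.

\begin{corollary}
Fix $\tau\ge5$. As $\delta\to1$, the supremum of $\Err(\delta)$ over all Markov chain games with payoffs in $[0,1]$ and ergodic chains with $\tmix\le\tau$ is $\Theta((1-\delta)\log\frac1{1-\delta})$. Over those with reversible chains it is $\Theta((1-\delta)\log^*\frac1{1-\delta})$. This holds for one-sided games and for two-sided games.
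\end{corollary}

We do not determine the optimal dependence on $\tau$.

\subsection{Application to Markovian Persuasion}

In Markovian persuasion, a sender observes $(X_t)$ and commits to a signaling policy with at least $|K|$ signals. At stage $t$ she earns $u(p_t)$, where $p_t$ is the receiver's posterior on $X_t$. The function $u$ is her expected payoff when the receiver takes an action that is optimal for his belief. Her discounted value is the unique bounded solution of
\begin{equation}\label{eq:pers}
v_\delta=\mathrm{Cav}\big((1-\delta)u+\delta\,v_\delta(\cdot\,M)\big),
\end{equation}
where $\mathrm{Cav}$ is the concave envelope \cite[Section 4.2]{Sh}. Let $v_\infty$ be its limit as $\delta\to1$.

\begin{theorem}\label{thm:pers}
Consider Markovian persuasion games in which $u:\dk\to[0,1]$ is $1$-Lipschitz in total variation. Theorem \ref{thm:upper} holds for their values, with the constants multiplied by $3$. Theorems \ref{thm:log} and \ref{thm:star} hold within this class, with a receiver who has finitely many actions.
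\end{theorem}

Without a regularity assumption on $u$, the mixing time alone gives no rate at all. An example is given in Section \ref{sec:pers}.

\section{The Toolbox}\label{sec:tools}

\subsection{The Recursive Formula}

In a two-sided game, a one-stage strategy $x\in\Delta(I)^K$ and a prior $p$ determine the probability $x(i)$ of each action $i$ and the posterior $p_i$ after it. These satisfy $\sum_ix(i)p_i=p$. Define $y(j)$ and $q_j$ likewise for $y\in\Delta(J)^{K'}$, and let $G(p,q,x,y)$ be the expected stage payoff. For a bounded function $F$ of the priors, put
\[
(\Psi F)(p,q)=\sup_x\inf_y\Big\{G(p,q,x,y)+\sum_{i,j}x(i)y(j)F(p_iM,q_jM')\Big\}.
\]
The operator $\Psi$ is monotone and commutes with the addition of constants, so it is nonexpansive in the supremum norm. We use the following standard facts; see \cite[Sections 2 and 3]{GR} and \cite[Section 3.3]{Zil}. First,
\[
S_n=\Psi^n0\qquad\text{and}\qquad\frac{V_\delta}{1-\delta}=\Psi\Big(\frac{\delta V_\delta}{1-\delta}\Big).
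\]
Second, $S_n$ and $V_\delta$ are concave in $p$ and convex in $q$. Third, $S_n$ is $n$-Lipschitz in each prior for total variation.

Let
\[
\omega_n:=\max_{0\le k\le n}\ \|S_k-kV_\infty\|_\infty ,
\]
and note that $\omega_n\le n$. The next lemma lets us pass between finite and discounted horizons.

\begin{lemma}\label{lem:transfer}
If $n(1-\delta)\le1$, then $\Err(\delta)\ge\frac13(1-\delta)\omega_n$. If $n(1-\delta)\ge1$, then $\Err(\delta)\le3(1-\delta)\omega_n$.
\end{lemma}

\begin{proof}
Put $\lambda=1-\delta$, $\Psi_0=\Psi-V_\infty$ and $W=(V_\delta-V_\infty)/\lambda$. Then $W=\Psi_0(\delta W)$ and $\Psi_0^k0=S_k-kV_\infty$. Nonexpansiveness gives $\|\Psi_0W-W\|_\infty\le\lambda\|W\|_\infty$, and then
\[
\|\Psi_0^k0\|_\infty\le\|W\|_\infty+\|\Psi_0^kW\|_\infty\le(2+k\lambda)\|W\|_\infty .
\]
This proves the first assertion.

For the second, write $\omega=\omega_n$ and let $F=\min_{0\le k<n}(\Psi_0^k0-k\omega/n)$, so that $-2\omega\le F\le0$. Since $\Psi_0^n0-\omega\le0$, monotonicity gives
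\[
\Psi_0F\le\frac\omega n+\min_{1\le k\le n}\Big(\Psi_0^k0-\frac{k\omega}n\Big)\le F+\lambda\omega .
\]
Let $\theta=\sup(W-F)$. Then $\delta W\le F+2\lambda\omega+\delta\theta$, and applying $\Psi_0$ gives $W\le F+3\lambda\omega+\delta\theta$. Hence $\theta\le3\omega$, and so $W\le3\omega$. The same argument for the operator $F\mapsto-\Psi_0(-F)$ gives $W\ge-3\omega$.
\end{proof}

\subsection{Forecast Games}

A \emph{forecast game} is a one-sided game in which each action $i\in I$ carries a forecast $f_i\in\dk$ and a bonus $g_i\in[0,1]$. The actions of Player 2 are all maps $j$ from $I$ to the subsets of $K$, and
\[
G^\ell(i,j)=g_i+\one\{\ell\in j(i)\}-f_i(j(i)).
\]
These payoffs lie in $[-1,2]$. Replacing $G$ by $(G+1)/3$ puts them in $[0,1]$ and divides all errors by $3$, so we may prove the lower bounds for $G$ itself. Let $A_i$ be the support of $f_i$. We call stage $t$ a \emph{lie} if $X_t\notin A_{i_t}$.

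A \emph{test} at stage $t$ is a function $\phi_t:K\to[0,1]$ that may depend on $i_1,\dots,i_t$. Although it depends on the current action, Player 2 can implement it. He draws $U$ uniformly from $[0,1]$ and lets $j_t(i)$ be the set where the test corresponding to $i_t=i$ exceeds $U$. Against every strategy of Player 1, the expected payoff at stage $t$ is then
\begin{equation}\label{eq:test}
\E\big[g_{i_t}+\phi_t(X_t)-f_{i_t}(\phi_t)\big],\qquad\text{where } f(\phi):=\sum_\ell f(\ell)\phi(\ell).
\end{equation}
Let $\mathcal F_t$ be generated by the states and actions up to stage $t$. Whatever the strategies, $X_{t+1}$ has law $M(X_t,\cdot)$ given $\mathcal F_t$.

\subsection{Random Forecast Trees}\label{sec:trees}

Suppose that all entries of $M$ are multiples of $1/D$, where $D\ge4$. For each state $\ell$, fix a list of $D$ states in which each $\ell'$ occurs $D\cdot M(\ell,\ell')$ times. Consider a complete $D$-ary tree of finite height. Write $|v|$ for the depth of a node $v$ and $\bar v$ for its parent. A node is not counted among its own descendants.

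A \emph{particle} with initial law $\mu$ is a random map $\xi$ from nodes to states. Its value at the root has law $\mu$. At each internal node $v$, the list of $\xi(v)$ is dealt to the children of $v$ by a uniformly random permutation. The root value and all the permutations are independent. Particles have two properties that we use repeatedly.
\begin{itemize}
\item[(P1)] Given the root value and all permutations except the one at $\bar v$, the state $\xi(v)$ has law $M(\xi(\bar v),\cdot)$. In particular, along each branch $\xi$ is a Markov chain with matrix $M$.
\item[(P2)] On the union of two paths from the root, each event has probability at most $4/3$ times its probability in the \emph{independent model}, in which every edge makes its own independent $M$-transition.
\end{itemize}
For (P2), note that the two laws differ only at the node where the paths separate. There, a given pair of list positions has probability at most $1/(D(D-1))$ instead of $1/D^2$.

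Take $m$ independent particles $\xi_1,\dots,\xi_m$. For each node $v$ define
\[
f_v=\frac1m\sum_{a=1}^m\mathbf e_{\xi_a(v)},\qquad A_v=\{\xi_1(v),\dots,\xi_m(v)\}.
\]
The particles serve only to construct a game. A suitable realization is fixed in advance and is known to both players.

\begin{lemma}\label{lem:descend}
Fix a realization, and let $\bar f_r$ be the average of $f_v$ over the nodes of depth $r$. Then $\bar f_r=\bar f_0M^r$. Suppose that each node $v$ of depth $r,\dots,r+H-1$ is an action of a forecast game, with forecast $f_v$. Then, from the prior $\bar f_r$, Player 1 can play so that for every $t\le H$ we have $|i_t|=r+t-1$ and the expected payoff at stage $t$ is $\E g_{i_t}$, whatever Player 2 does.
\end{lemma}

\begin{proof}
By construction, $f_vM$ is exactly the average of $f_w$ over the children $w$ of $v$. This gives the first assertion. By the splitting lemma \cite{AM}, Player 1 can choose $i_1$ of depth $r$ so that $X_1$ has conditional law $f_{i_1}$. She can then choose each $i_{t+1}$ among the children of $i_t$ so that $X_{t+1}$ has conditional law $f_{i_{t+1}}$ given all actions up to stage $t+1$. The last two terms of $G$ then cancel in expectation.
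\end{proof}

The last tool controls coincidences between different particles.

\begin{lemma}\label{lem:collide}
Let $(Y_a,Z_a)$, $1\le a\le m$, be i.i.d.\ pairs consisting of a random element and a random subset of a finite set. Suppose that $\PP(Y_1\in Z)\le\eta$ for every fixed set $Z$ in the range of $Z_1$, and let $\epsilon>0$. With probability at least $1-2e^{-2\epsilon^2m}$, the fraction of indices $a$ such that $Y_a\in Z_{a'}$ for some $a'\ne a$ is at most $2(m\eta+\epsilon)$.
\end{lemma}

\begin{proof}
Given the first $a-1$ pairs, the event that $Y_a\in Z_{a'}$ for some $a'<a$ has probability at most $m\eta$. By the Azuma--Hoeffding inequality, the fraction of such $a$ exceeds $m\eta+\epsilon$ with probability at most $e^{-2\epsilon^2m}$. The case $a'>a$ follows by reversing the order.
\end{proof}

\section{Proof of Theorem \ref{thm:log}}\label{sec:log}

Throughout this section $n$ is a sufficiently large integer, and
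\[
T=4^n,\qquad h=4n,\qquad m=T^7,\qquad d=T^{10}.
\]

\subsection{The Chain}

Let $\F$ be the field with $d$ elements, and fix an injection $z\mapsto\hat z$ from $\{0,\dots,h\}$ into $\F$. A state $\ell=(x_1,x_2,y,z)$ consists of a \emph{position} $(x_1,x_2,y)\in\F^3$ and a \emph{height} $z\in\{0,\dots,h\}$. For $z<h$ put $\ell^+=(x_1,x_2,y,z+1)$. For every state put
\[
N(\ell)=\big\{(r_1,\ r_2,\ y+x_1r_1+x_2r_2+\hat z\,r_1r_2,\ 0):\ r_1,r_2\in\F\big\}.
\]
At each step a fair coin is tossed. If it shows heads and $z<h$, the chain \emph{climbs} to $\ell^+$. Otherwise it \emph{falls} to a uniformly random element of $N(\ell)$. All entries of $M$ are at most $1/2$ and are multiples of $1/D$, where $D=2d^2$.

A nonzero polynomial of degree at most $2$ in two variables has at most $2d$ zeros in $\F^2$. Therefore
\begin{equation}\label{eq:auth}
|N(\ell)|=d^2,\qquad|N(\ell)\cap N(\ell')|\le2d\quad\text{for }\ell\ne\ell'.
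\end{equation}
A return to a state requires a fall, and after the last fall the first two coordinates are uniform. Therefore
\begin{equation}\label{eq:return}
M^t(\ell,\ell)\le d^{-2}\qquad\text{for all }t\ge1 .
\end{equation}

\begin{claim}\label{cl:chain1}
The chain is ergodic and $\tmix\le5$. Every state satisfies $T^{-33}\le\pi(\ell)\le d^{-3}$, and under $\pi$ the height equals $h$ with probability at most $T^{-2}$.
\end{claim}

\begin{proof}
Climbing and falling both preserve a uniform position. It follows that $\pi(x_1,x_2,y,z)=d^{-3}2^{-z}/(2-2^{-h})$ is invariant. As $2^{-h}=T^{-2}$, it satisfies the stated bounds.

Run one copy of the chain from a fixed state and another from $\pi$ for five steps, with the same coins. With probability $26/32$ there are at least two tails. Condition on such a sequence of coins. The two final heights are then determined and equal, and the final position of the stationary copy is uniform.

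In the other copy, let $(r_1,r_2)$ and $(r_1',r_2')$ be the parameters of the last two falls, and let $(x_1,x_2,y,z)$ be the state before the first of them. The final position starts with $(r_1',r_2')$. Its third coordinate is an affine function of $r_1$ with slope $x_1+\hat zr_2+r_1'$. This slope vanishes with probability $1/d$, so the position is within $1/d$ of uniform.

Thus every row of $M^5$ is within $6/32+1/d\le1/4$ of $\pi$. As in \eqref{eq:mix}, every row of $M^t$ converges to $\pi$. Since $\pi$ has full support, the chain is ergodic.
\end{proof}

\subsection{The Game and the Plan of the Proof}

Take the tree of height $3T$, with $m$ particles of initial law $\pi$. Player 1 has two kinds of actions.
\begin{itemize}
\item Each node $v$ with $2T<|v|\le3T$ is an action, with forecast $f_v$ and bonus $\gamma:=n/(32T)$.
\item Each state $\ell$ is an action, with forecast $\mathbf e_\ell$ and bonus $0$.
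\end{itemize}

Player 2 will keep an \emph{account}, which is a function $b:K\to[0,T]$. An action $i$ updates it to the account $U_ib$ defined as follows. Each state of positive height is $\ell^+$ for a unique $\ell$, and we put
\[
(U_ib)(\ell^+)=\begin{cases}b(\ell)&\text{if }\ell\in A_i,\\ \min\{T,\ 2b(\ell)+2\}&\text{if }\ell\notin A_i.\end{cases}
\]
At a state $\ell'$ of height $0$ we put
\[
(U_ib)(\ell')=\begin{cases}\max\{b(\ell):\ \ell\in A_i,\ \ell'\in N(\ell)\}&\text{if $i$ is a node},\\0&\text{if $i$ is a state},\end{cases}
\]
where the maximum of the empty set is $0$. Roughly speaking, each lie adds $1$ to the balance at the true state and stakes the whole balance on the next coin.

We first show that the expected balance at the true state grows essentially only with the number of lies. We then show that every node forecasts a balance of order $n$. Player 2 profits from the difference, and this cancels the bonus in the long run.

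\begin{claim}\label{cl:account}
Let $b$ be an $\mathcal F_t$-measurable account. For every realization of the particles and all strategies,
\[
\E\big[(U_{i_t}b)(X_{t+1})\mid\mathcal F_t\big]\le b(X_t)+\one\{X_t\notin A_{i_t}\}+2T^{-2}\,\one\{i_t\text{ is a node}\}.
\]
\end{claim}

\begin{proof}
Call the transition \emph{exceptional} if $i_t$ is a node and $X_{t+1}\in N(\ell)$ for some $\ell\in A_{i_t}\setminus\{X_t\}$. By \eqref{eq:auth} this has conditional probability at most $2m/d$. It contributes at most $2mT/d=2T^{-2}$ to the expectation, and nothing if $i_t$ is a state.

Consider a transition that is not exceptional. If $X_t\in A_{i_t}$, the new balance is at most $b(X_t)$. If $X_t\notin A_{i_t}$, it is $0$ after a fall and at most $2b(X_t)+2$ after a climb. A climb has probability at most $1/2$.
\end{proof}

\begin{proposition}\label{prop:price}
There is a realization of the particles such that, for every sequence of actions $i_0,\dots,i_{2T}$ in which $i_{2T}$ is a node,
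\[
f_{i_{2T}}\big(U_{i_{2T-1}}\cdots U_{i_0}0\big)\ge n/4 .
\]
\end{proposition}

\subsection{Proof of Proposition \ref{prop:price}}

Fix such a sequence before drawing the particles. Let $u_0,\dots,u_{2T}=i_{2T}$ be the descending path of $2T$ edges that ends at $i_{2T}$. It exists because $|i_{2T}|>2T$. Call a time $s<2T$ \emph{deviant} if $i_s\ne u_s$. For $s\le T$ the node $u_s$ has depth at most $2T$ and is not an action, so $s$ is deviant. Let $\mathcal D$ be the set of the last $n$ deviant times, and let $s_0=\min\mathcal D$.

\medskip\noindent\textbf{Step 1: the balance of a single particle.}
For a particle $\xi$ and $s\in\mathcal D$, define an event $L_s$ as follows. If $i_s$ is a state or a descendant of $u_s$, then $L_s$ is the sure event. Otherwise $L_s=\{\xi(i_s)\ne\xi(u_s)\}$. We claim that
\begin{equation}\label{eq:third}
\PP(L_s)\ge1/3 .
\end{equation}
Indeed, of two distinct nodes at least one is not an ancestor of the other. In the independent model, the last transition into that node hits the state of the other node with probability at most $1/2$. By (P2), the particle has the same state at both with probability at most $2/3$.

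Put $\beta_{s_0}=0$, and for $s_0\le s<2T$ let
\[
\beta_{s+1}=\begin{cases}(2\beta_s+2)\,\one\{\xi\text{ climbs from }u_s\text{ to }u_{s+1}\}&\text{if }s\in\mathcal D\text{ and }L_s\text{ occurs},\\ \beta_s&\text{otherwise}.\end{cases}
\]
As $|\mathcal D|=n$, we always have $\beta_s\le2^{n+1}-2\le T-1$.

Let $\mathcal H_s$ be generated by the root value and the permutations at all nodes other than $u_s$ and its descendants. These $\sigma$-fields increase with $s$, and $\xi(v)$ is $\mathcal H_s$-measurable unless $v$ is a descendant of $u_s$. So $\xi(u_s)$, $L_s$ and $\beta_s$ are $\mathcal H_s$-measurable. By (P1), given $\mathcal H_s$ the particle climbs with probability $1/2$, unless $\xi(u_s)$ has height $h$. Since $\xi(u_s)$ has law $\pi$, that exception has probability at most $T^{-2}$. Hence
\[
\E\beta_{s+1}\ge\E\beta_s+\PP(L_s)-T\cdot T^{-2}\qquad\text{for }s\in\mathcal D .
\]
With \eqref{eq:third}, this gives $\E\beta_{2T}\ge n/3-1$.

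Say that $\xi$ has a \emph{coincidence} if, for some $s\in\mathcal D$, either $i_s$ is the state $\xi(u_s)$, or $i_s$ is a descendant of $u_s$ and $\xi(i_s)=\xi(u_s)$. By Claim \ref{cl:chain1} and \eqref{eq:return}, this has probability at most $nd^{-2}$. Let $\beta^*(\xi)$ equal $0$ if there is a coincidence, and $\beta_{2T}$ otherwise. Then $0\le\beta^*\le T$ and $\E\beta^*\ge n/3-2$.

\medskip\noindent\textbf{Step 2: the choice of the realization.}
By Hoeffding's inequality,
\begin{equation}\label{eq:avg}
\frac1m\sum_{a=1}^m\beta^*(\xi_a)\ge n/3-3
\end{equation}
except with probability $e^{-2m/T^2}=e^{-2T^5}$.

For two nodes $u$ and $v$, apply Lemma \ref{lem:collide} with $Y_a=\xi_a(u)$, $Z_a=\{\xi_a(v)\}$, $\eta=d^{-3}$ and $\epsilon=T^{-2}$. Except with probability $2e^{-2T^3}$,
\begin{equation}\label{eq:cross}
\frac1m\,\#\{a:\ \xi_a(u)=\xi_{a'}(v)\text{ for some }a'\ne a\}\le4T^{-2}.
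\end{equation}

The total number of nodes and states is at most $D^{3T+1}+|K|\le e^{T^2}$. So there are at most $e^{3T^3}$ sequences of actions and at most $e^{2T^2}$ pairs of nodes. By the union bound, some realization satisfies \eqref{eq:avg} for all sequences and \eqref{eq:cross} for all pairs. Fix such a realization.

\medskip\noindent\textbf{Step 3: comparison with the account.}
Return to the given sequence, and write $b^s=U_{i_{s-1}}\cdots U_{i_0}0$. Call a particle \emph{crowded} if, for some $s\in\mathcal D$ such that $i_s$ is a node, it is counted in \eqref{eq:cross} for $(u,v)=(u_s,i_s)$. The fraction of crowded particles is at most $4nT^{-2}$.

Let $\xi$ be a particle that is not crowded and has no coincidence. We show by induction that $b^s(\xi(u_s))\ge\beta_s$ for $s_0\le s\le2T$. This is clear for $s=s_0$. There are two cases for the step from $s$ to $s+1$.
\begin{itemize}
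\item Suppose that $s\notin\mathcal D$, so that $i_s=u_s$, or that $s\in\mathcal D$ and $L_s$ fails. Then $i_s$ is a node and $\xi(u_s)=\xi(i_s)\in A_{i_s}$. Whether the particle climbs or falls, $b^{s+1}(\xi(u_{s+1}))\ge b^s(\xi(u_s))\ge\beta_s=\beta_{s+1}$.
\item Suppose that $s\in\mathcal D$ and $L_s$ occurs. The assumptions on $\xi$ give $\xi(u_s)\notin A_{i_s}$. After a fall, $\beta_{s+1}=0$. After a climb, $b^{s+1}(\xi(u_{s+1}))\ge\min\{T,2\beta_s+2\}=\beta_{s+1}$.
\end{itemize}
Thus $b^{2T}(\xi_a(i_{2T}))\ge\beta^*(\xi_a)$ for every particle that is not crowded. By \eqref{eq:avg},
\[
f_{i_{2T}}(b^{2T})\ge n/3-3-4nT^{-2}\cdot T\ge n/4 .
\]
This proves the proposition. \qed

\subsection{The Deduction of Theorem \ref{thm:log}}

Fix the realization given by Proposition \ref{prop:price}. By always announcing the state, Player 1 gets $0$ at every stage. So $V_\delta\ge0$ at every prior.

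We next show that $V_\infty=0$. For $t>2T$ let $b_t=U_{i_{t-1}}\cdots U_{i_{t-2T}}0$. Player 2 uses the tests
\[
\phi_t=\tfrac12\one_{A_{i_t}}+\frac{b_t}{4T}\quad\text{if $t>2T$ and $i_t$ is a node},\qquad \phi_t=\tfrac12\one_{A_{i_t}}\quad\text{otherwise}.
\]
Fix a prior, a horizon $H$ and a strategy of Player 1. Among the first $H$ stages, let $\Lambda$ be the expected number of lies, and let $\Gamma$ be the expected number of stages at which she plays a node. Apply Claim \ref{cl:account} to each of the $2T$ updates that define $b_t$. Each stage enters at most $2T$ of the accounts $b_t$, so
\[
\sum_{2T<t\le H}\E\,b_t(X_t)\le2T(\Lambda+2T^{-2}\Gamma).
\]
By \eqref{eq:test} and Proposition \ref{prop:price}, her expected total payoff is at most
\[
\gamma\Gamma-\frac\Lambda2+\frac{\Lambda+2T^{-2}\Gamma}{2}-\frac n{16T}(\Gamma-2T)
=\Big(T^{-2}-\frac n{32T}\Big)\Gamma+\frac n8\le\frac n8 .
\]
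This holds for every $H$, so $V_\infty=0$.

Finally we bound $V_\delta(\pi)$ from below. By Lemma \ref{lem:descend}, from the prior $\bar f=\bar f_{2T+1}$ Player 1 can earn $\gamma$ at each of the first $T$ stages, and $0$ afterwards. By \eqref{eq:mix}, $\|\bar f-\pi\|\le2^{-\lfloor2T/5\rfloor}\le\pmin$. Thus $\bar f\le2\pi$ coordinatewise, and $\pi$ is the midpoint of $\bar f$ and another prior. As $V_\delta$ is concave and nonnegative, for $1-\delta\le1/T$ we get
\[
V_\delta(\pi)\ge\tfrac12V_\delta(\bar f)\ge\frac\gamma2(1-\delta^T)\ge\frac{\gamma T}4(1-\delta)=\frac n{128}(1-\delta).
\]
Given a large $R$, take the largest $n$ with $T^{33}=2^{66n}\le R$. Then $\pmin\ge1/R$, $T\le R$ and $n\ge(\log R)/132$. The theorem follows. \qed

\section{Proof of Theorem \ref{thm:star}}\label{sec:star}

Define $n_1=10$ and $n_{k+1}=n_k+2^{n_k}$. Throughout this section $\nu$ is a sufficiently large integer, $T=n_{\nu+1}$ and $m=T^5$. Let $d$ be the power of $2$ with $T^8\le d<2T^8$.

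\subsection{The Chain}

Let $\F$ be the field with $d$ elements, and let $K=\F^2$. Call $(x,y)$ and $(x',y')$ \emph{neighbors} if $y+y'=xx'$. Write $N(\ell)$ for the set of neighbors of $\ell$, and $N(A)=\bigcup_{\ell\in A}N(\ell)$. Each state has exactly one neighbor with any given first coordinate. Subtracting the equations for two different states shows that they have at most one common neighbor. Thus
\begin{equation}\label{eq:plane}
|N(\ell)|=d,\qquad|N(\ell)\cap N(\ell')|\le1\quad\text{for }\ell\ne\ell'.
\end{equation}
As $\F$ has characteristic $2$, a state is its own neighbor exactly when its first coordinate is $0$.

Let $o=(1,0)$. From $\ell\ne o$, the chain moves to a uniformly random neighbor. From $o$, it stays with probability $1/2$ and otherwise moves to a uniformly random neighbor. All entries of $M$ are multiples of $1/D$, where $D=2d$, and all except $M(o,o)$ are at most $1/d$.

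\begin{claim}
The chain is ergodic and reversible, with $\tmix\le5$ and $\pmin\ge T^{-17}$.
\end{claim}

\begin{proof}
Detailed balance holds with $\pi(o)=2/(d^2+1)$ and $\pi(\ell)=1/(d^2+1)$ for $\ell\ne o$.

Two steps of the simple random walk on the graph lead from $(x,y)$ to $(x'',\,y+x'(x''-x))$, where $x'$ and $x''$ are independent and uniform. So after two or more steps this walk is within $1/d$ of uniform. Our chain is the same walk with independent delays at $o$. The probability that it moves into $o$ from another state within five steps is at most $5/d$. The probability of an initial delay of four or more steps is at most $1/16$. Hence every row of $M^5$ is within $1/16+6/d+d^{-2}\le1/4$ of $\pi$. Ergodicity follows as in Claim \ref{cl:chain1}.
\end{proof}

\subsection{The Game}

Take the tree of height $T$, with $m$ particles that start at $o$. The actions of Player 1 are the nodes $v$ with $n_1\le|v|<T$, with forecasts $f_v$. If $n_k\le|v|<n_{k+1}$, we say that $v$ belongs to \emph{phase} $k$ and give it the bonus
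\[
g_v=2^{-n_k}/6 .
\]
Along a branch, the bonuses of each of the $\nu$ phases add up to $1/6$.

For $v$ in phase $k$, let $v^\circ$ be the node of depth $n_k$ on the path from the root to $v$. Define
\[
B_v=N(A_v)\setminus A_{\bar v},\qquad C_v=\{\xi_a(v):\ \xi_a(v^\circ)=o\}.
\]
Player 2 will use $B_v$ to penalize jumps in the tree, and $C_v$ to cancel the bonus.

\begin{proposition}\label{prop:rigid}
There is a realization of the particles such that, for all actions $v$ and $w$:
\begin{enumerate}
\item[(a)] $f_v(C_v)\ge3g_v$;
\item[(b)] $f_w(B_v)\le1/2$, unless $w$ is a child of $v$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition \ref{prop:rigid}}

There are at most $D^{T+1}\le e^{T^2}$ nodes. So it suffices to show that each single inequality fails with probability at most $e^{-T^3/2}$.

For (a), let $v$ belong to phase $k$. Each particle satisfies $\xi(v^\circ)=o$ with probability at least $2^{-n_k}\ge1/T$. By Hoeffding's inequality, the fraction of particles that do is at least $2^{-n_k-1}=3g_v$, except with probability $e^{-m/(2T^2)}=e^{-T^3/2}$.

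For (b), note that $f_w(B_v)=0$ if $w=\bar v$. So assume that neither of $v,w$ is the parent of the other; they may be equal. A particle $\xi_a$ with $\xi_a(w)\in B_v$ satisfies at least one of the following:
\begin{enumerate}
\item[(i)] $\xi_a(\bar w)=o$;
\item[(ii)] $\xi_a(w)$ and $\xi_a(v)$ are neighbors;
\item[(iii)] $\xi_a(\bar w)\ne o$, and $\xi_a(w)\in N(\xi_{a'}(v))$ for some $a'\ne a$.
\end{enumerate}

The probability $p_r$ that a particle is at $o$ at a given node of depth $r$ satisfies $p_{r+1}\le p_r/2+1/d$. So $p_r\le2^{-r}+2/d\le2^{-8}$ for $r\ge9$. This bounds the probability of (i).

If $v=w$, then (ii) requires the first coordinate of $\xi_a(w)$ to vanish, which has probability at most $1/d$. Suppose $v\ne w$. Event (ii) is symmetric in $v$ and $w$, so in bounding it we may assume $|w|\ge|v|$. We work in the independent model. The nodes $\bar w$ and $v$ are distinct, so one of them is not an ancestor of the other. Considering the last transition into that node gives
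\[
\PP\big(\xi(\bar w)=\xi(v)\ne o\big)\le1/d .
\]
Now condition on values with $\xi(\bar w)\notin\{o,\xi(v)\}$. Since $v$ is neither $w$ nor a descendant of $w$, the state $\xi(w)$ is uniform on $N(\xi(\bar w))$. By \eqref{eq:plane}, it lies in $N(\xi(v))$ with probability at most $1/d$. So by (P2), event (ii) has probability at most $\frac43(2^{-8}+2/d)$.

Each particle thus satisfies (i) or (ii) with probability at most $1/20$, independently of the others. The fraction of such particles is at most $1/4$, except with probability $e^{-2m/25}$.

For (iii), put $Y_a=\xi_a(w)$ if $\xi_a(\bar w)\ne o$, and let $Y_a$ be a dummy symbol otherwise. Put $Z_a=N(\xi_a(v))$. For each fixed state $\ell$, \eqref{eq:plane} gives
\[
\PP\big(Y_a\in N(\ell)\big)\le\PP\big(\xi_a(\bar w)=\ell\ne o\big)+1/d\le2/d .
\]
By Lemma \ref{lem:collide} with $\epsilon=1/10$, the fraction of particles satisfying (iii) is at most $4m/d+1/5\le1/4$, except with probability $2e^{-m/50}$. As $m=T^5$, the two failure probabilities add up to less than $e^{-T^3/2}$. \qed

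\subsection{The Deduction of Theorem \ref{thm:star}}

Fix the realization given by Proposition \ref{prop:rigid}, and let $H=T-n_1$. By Lemma \ref{lem:descend},
\begin{equation}\label{eq:good}
S_H(\mathbf e_oM^{n_1})\ge\nu/6 .
\end{equation}

\begin{claim}\label{cl:bad}
$S_H(\pi)\le1/3$.
\end{claim}

\begin{proof}
Call a stage $t\ge2$ a \emph{break} if $i_t$ is not a child of $i_{t-1}$. The breaks cut the stages into \emph{runs}, during each of which Player 1 descends one branch. Call stage $t$ \emph{covered} if she has played $i_t^\circ$ in the current run, at or before stage $t$. The uncovered stages of a run all belong to the phase in which the run starts. Their bonuses therefore add up to at most $1/6$.

Player 2 uses the tests
\[
\phi_t=\tfrac13\Big(\one_{A_{i_t}}+\one\{t\ge2\}\,\one_{K\setminus B_{i_{t-1}}}+\one\{t\text{ is covered}\}\,\one_{C_{i_t}}\Big).
\]
Fix any strategy of Player 1. Let $\mathcal E$ be the event that, for some $t\le H$,
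\[
X_t=o\qquad\text{or}\qquad X_{t+1}\in A_{\overline{i_t}}\cup N\big(A_{i_t}\setminus\{X_t\}\big).
\]
By \eqref{eq:plane}, the last set contains at most $2m$ neighbors of $X_t$. Under the prior $\pi$ we thus have $\PP(\mathcal E)\le T(2d^{-2}+2m/d)\le3T^{-2}$. Outside $\mathcal E$, two facts hold up to stage $H$.

First, if $X_t\in A_{i_t}$, then $X_{t+1}\in B_{i_t}$.

Second, if $t$ is covered, then $X_t\notin C_{i_t}$. Suppose otherwise, so that $X_t=\xi_a(i_t)$ and $\xi_a(i_t^\circ)=o$ for some $a$. Let $s$ and $s+1\le t$ be stages of the current run with $X_{s+1}=\xi_a(i_{s+1})$. This state is not $o$, so it is a neighbor of $\xi_a(i_s)\in A_{i_s}$. Outside $\mathcal E$ this forces $X_s=\xi_a(i_s)$. By backward induction, the state was $o$ at the stage when $i_t^\circ$ was played, a contradiction.

We now bound $\sum_{t\le H}\big(g_{i_t}+\phi_t(X_t)-f_{i_t}(\phi_t)\big)$ on a play outside $\mathcal E$ that has $\Lambda$ lies and $\kappa$ breaks.
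\begin{itemize}
\item The first part of the test contributes exactly $-\Lambda/3$.
\item By the first fact and Proposition \ref{prop:rigid}(b), the second part contributes at most $\Lambda/3-\kappa/6$.
\item By the second fact and Proposition \ref{prop:rigid}(a), the third part contributes at most $-g_{i_t}$ at each covered stage, which cancels the bonus there.
\item The bonuses at uncovered stages add up to at most $(\kappa+1)/6$.
\end{itemize}
The total is at most $1/6$. On $\mathcal E$ it is at most $2T$. By \eqref{eq:test}, $S_H(\pi)\le1/6+6/T\le1/3$.
\end{proof}

By \eqref{eq:good} and Claim \ref{cl:bad}, $\omega_H\ge(\nu-2)/12$. Lemma \ref{lem:transfer} is unaffected by rescaling the payoffs, and it gives
\[
\Err(\delta)\ge\frac{\nu-2}{36}\,(1-\delta)\qquad\text{whenever }1-\delta\le1/T .
\]
Since $2n_{k+1}\le2^{2n_k}$ and $\log^*(2n_1)=4$, we have $\log^*(2T)\le\nu+4$. Hence $\log^*(T^{17})\le\nu+5$. Given a large $R$, take the largest $\nu$ with $n_{\nu+1}^{17}\le R$. Then $\pmin\ge1/R$, $T\le R$ and $\log^*R\le\nu+6$. The theorem follows. \qed

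\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We work in the two-sided game, write $\pi'$ for the invariant distribution of $M'$, and put $\bar S_n=S_n(\pi,\pi')$. We may assume that $\tau$ is an integer.

\subsection{Waiting for a Fixed Time}

The following inequality is a form of the estimates in \cite[Section 3]{GR} and \cite[Lemma 1]{Sh}:
\begin{equation}\label{eq:shift}
|S_n(p,q)-S_n(pM^r,qM'^{\,r})|\le r .
\end{equation}
To see it, let one player ignore his or her state in the definition of $\Psi$. Jensen's inequality then gives $0\le S_{n+1}(p,q)-S_n(pM,qM')\le1$. Also $0\le S_{n+1}-S_n\le1$. This proves \eqref{eq:shift} for $r=1$, and the general case follows by iteration.

By \eqref{eq:mix}, \eqref{eq:shift} and the Lipschitz property, $|S_n-\bar S_n|\le k\tau+2n2^{-k}$ for every integer $k\ge0$. Iterating $\Psi^n$ shows that $\min S_n\le nV_\infty\le\max S_n$. Taking $k=\lceil\log n\rceil$, we obtain
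\begin{equation}\label{eq:logn}
\omega_n\le2\tau\lceil\log n\rceil+4 .
\end{equation}

\subsection{Waiting for an Exact Restart}

\begin{lemma}\label{lem:restart}
Let $s\ge\tau$ be an integer such that $pM^s\ge\pi/2$ and $qM'^{\,s}\ge\pi'/2$ coordinatewise, for all $p$ and $q$. Then:
\begin{enumerate}
\item[(a)] $|\bar S_n-nV_\infty|\le2s$ for all $n$;
\item[(b)] $\omega_{\tau m}\le\omega_{\tau m'}+6s$ for every integer $m\ge1$, where $m'=\lceil\log\min\{m,1/c\}\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $qM'^{\,s}=\frac12\pi'+\frac12\tilde q$ for a prior $\tilde q$. By \eqref{eq:shift} and convexity,
\[
S_n(p,q)\le s+\tfrac12S_n(pM^s,\pi')+\tfrac12S_n(pM^s,\tilde q).
\]
Iterating on the last term gives
\[
S_n(p,q)\le F(p):=2s+\sum_{k\ge1}2^{-k}S_n(pM^{ks},\pi').
\]
The function $F$ is concave and depends on $p$ only. For any such $F$ and any bounded $F_0$, Jensen's inequality gives $\Psi(F_0+F)\le\Psi F_0+F(\cdot\,M)$. Applying this $r\ge0$ times to $S_{r+n}=\Psi^rS_n\le\Psi^rF$ yields
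\begin{equation}\label{eq:up}
S_{r+n}(p,q)\le S_r(p,q)+2s+\sum_{k\ge1}2^{-k}S_n(pM^{r+ks},\pi').
\end{equation}
Exchanging the roles of the players yields
\begin{equation}\label{eq:down}
S_{r+n}(p,q)\ge S_r(p,q)-2s+\sum_{k\ge1}2^{-k}S_n(\pi,qM'^{\,r+ks}).
\end{equation}

At $(\pi,\pi')$ these inequalities read $|\bar S_{r+n}-\bar S_r-\bar S_n|\le2s$. So $|\bar S_{kn}/k-\bar S_n|\le2s$ for all $k$, and letting $k\to\infty$ proves (a).

For (b), let $r=\tau m'$ and take any $n\ge1$ with $r+n\le\tau m$. By \eqref{eq:mix}, each prior $\tilde p=pM^{r+ks}$ in \eqref{eq:up} satisfies $\|\tilde p-\pi\|\le\max\{1/m,c\}$. We claim that
\[
S_n(\tilde p,\pi')\le\bar S_n+2s .
\]
If $\|\tilde p-\pi\|\le1/m$, this follows from the Lipschitz property, because $n/m\le\tau\le s$. If $\|\tilde p-\pi\|\le c$, then $\tilde p\le2\pi$, so $\pi=\frac12\tilde p+\frac12\hat p$ for a prior $\hat p$. Inequality \eqref{eq:down} with $r=0$ gives $S_n(\hat p,\pi')\ge\bar S_n-2s$, and the claim follows from concavity.

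By \eqref{eq:up}, the claim and (a), we have $S_{r+n}\le S_r+nV_\infty+6s$. Symmetrically, $S_{r+n}\ge S_r+nV_\infty-6s$. Horizons up to $r$ are accounted for by $\omega_r$ itself, so (b) follows.
\end{proof}

\subsection{The Deduction of Theorem \ref{thm:upper}}

\textbf{Item 1.} By \eqref{eq:mix}, the hypothesis of Lemma \ref{lem:restart} holds with $s=\tau\lceil\log(2/c)\rceil$. Since $\omega_{\tau m'}\le\tau m'\le s$, part (b) gives $\omega_n\le7s$ for all $n$. Together with \eqref{eq:logn}, this shows that $\omega_n\le7\tau(2+\log R)$ for $n=\lceil1/(1-\delta)\rceil$. Now apply Lemma \ref{lem:transfer}.

\medskip\noindent\textbf{Item 2.} For reversible chains we may take $s=4\tau$, by a classical argument \cite{AD,LP}. Put $Q=M^{2\tau}$. Reversibility, the Cauchy--Schwarz inequality and \eqref{eq:mix} give
\[
\frac{Q^2(\ell,\ell')}{\pi(\ell')}=\sum_z\frac{Q(\ell,z)Q(\ell',z)}{\pi(z)}\ge\Big(\sum_z\min\{Q(\ell,z),Q(\ell',z)\}\Big)^2\ge\frac9{16},
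\]
and the same holds for $M'$. In Lemma \ref{lem:restart}(b), either $m'=0$, or $\log^*m'=\log^*\min\{m,1/c\}-1$. Since $\omega_0=0$, induction gives
\[
\omega_{\tau m}\le24\tau\big(1+\log^*\min\{m,1/c\}\big).
\]
Take $m=\lceil1/(1-\delta)\rceil$ and apply Lemma \ref{lem:transfer}.

\medskip\noindent\textbf{Item 3.} The map $\delta\mapsto V_\delta(\pi)$ is non-increasing \cite[Theorem 5]{Sh}, so $V_\delta(\pi)\ge V_\infty$. In a one-sided game, $\Psi$ is the Bellman operator of a Markov decision problem on $\dk$ with reward $\min_yG(p,x,y)$. Let $\rho_1,\rho_2,\dots$ be the expected rewards of any policy started at $\pi$. By Lemma \ref{lem:restart}(a) with $s=4\tau$, we have $\rho_1+\dots+\rho_n\le S_n(\pi)\le nV_\infty+8\tau$. Hence
\[
(1-\delta)\sum_{t\ge1}\delta^{t-1}\rho_t=(1-\delta)^2\sum_{n\ge1}\delta^{n-1}(\rho_1+\dots+\rho_n)\le V_\infty+8\tau(1-\delta).
\]
Taking the supremum over policies completes the proof. \qed

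\section{Proof of Theorem \ref{thm:pers}}\label{sec:pers}

\subsection{Forecast Games as Persuasion Games}

Given a forecast game, put
\[
u(p)=\max_{i\in I}\big(g_i-\|p-f_i\|\big).
\]
Player 2 minimizes separately for each $i$, so a one-stage strategy $x$ guarantees exactly $\sum_ix(i)(g_i-\|p_i-f_i\|)$. We claim that $\Psi F=\mathrm{Cav}(u+F(\cdot\,M))$ for every bounded concave $F$. The inequality $\le$ is immediate. For the converse, take any split of $p$ and merge the posteriors that have the same maximizing $i$. This loses nothing, because $g_i-\|\cdot-f_i\|+F(\cdot\,M)$ is concave.

So $V_\delta$ solves \eqref{eq:pers}, and $V_\delta=v_\delta$. The rescaled utility $(u+1)/3$ takes values in $[0,1]$ and is $1$-Lipschitz. This transfers Theorems \ref{thm:log} and \ref{thm:star}.

It remains to realize this utility with finitely many receiver actions. It is a maximum of minima of the linear functions $L_1,\dots,L_r$ of $p$ given by the rescaled payoff vectors of the game. Let the receiver choose a permutation $\sigma$ of $\{1,\dots,r\}$ and obtain $\sum_kk\,L_{\sigma(k)}(p)$. By the rearrangement inequality, his optimal actions are exactly the $\sigma$ with $L_{\sigma(1)}(p)\le\dots\le L_{\sigma(r)}(p)$. Each such ordering determines an index $k(\sigma)$ at which the maximum of minima is attained. Giving the sender the payoff $L_{k(\sigma)}$ induces the required utility.

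For the upper bounds, let $u:\dk\to[0,1]$ be $1$-Lipschitz. Take the forecasts $f_i$ to be a finite $\epsilon$-net of $\dk$, with bonuses $g_i=u(f_i)$. The utility of this forecast game is within $2\epsilon$ of $u$. So its discounted and limit values are within $2\epsilon$ of $v_\delta$ and $v_\infty$. Apply Theorem \ref{thm:upper} to the rescaled game and let $\epsilon\to0$. \qed

\subsection{The Role of the Lipschitz Assumption}

Let $K=\{1,2\}$, $M(1,1)=1/2$ and $M(2,1)=\epsilon^2$, for a small $\epsilon>0$. This chain is reversible and has $\tmix\le2$. Let $u(p)=\one\{p(1)\ge\epsilon\}$, which is induced by a receiver with two actions. As $\pi(1)\le2\epsilon^2$, Markov's inequality gives $v_\infty\le2\epsilon$. From the prior $\mathbf e_1$, a silent sender earns $1$ for at least $\log(1/\epsilon)$ stages. So for each fixed $\delta$, we have $v_\delta(\mathbf e_1)-v_\infty\to1$ as $\epsilon\to0$.

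\begin{thebibliography}{99}

\bibitem{AD} Aldous, D., and Diaconis, P. (1987), Strong uniform times and finite random walks. \emph{Advances in Applied Mathematics}, 8, 69--97.

\bibitem{AM} Aumann, R.J., and Maschler, M. (1995), \emph{Repeated Games with Incomplete Information}. MIT Press.

\bibitem{CLSZ} Chatterjee, K., Lurie, D., Saona, R., and Ziliotto, B. (2026), Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.

\bibitem{ERS} Erd\H{o}s, P., R\'enyi, A., and S\'os, V.T. (1966), On a problem of graph theory. \emph{Studia Scientiarum Mathematicarum Hungarica}, 1, 215--235.

\bibitem{GR} Gensbittel, F., and Renault, J. (2015), The value of Markov chain games with incomplete information on both sides. \emph{Mathematics of Operations Research}, 40, 820--841. Numbering follows arXiv:1210.7221.

\bibitem{GMS} Gilbert, E.N., MacWilliams, F.J., and Sloane, N.J.A. (1974), Codes which detect deception. \emph{Bell System Technical Journal}, 53, 405--424.

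\bibitem{KR} Kumar, V.S.A., and Ramesh, H. (2001), Coupling vs.\ conductance for the Jerrum--Sinclair chain. \emph{Random Structures and Algorithms}, 18, 1--17.

\bibitem{LS} Lehrer, E., and Shaiderman, D. (2021), Markovian persuasion. arXiv:2111.14365.

\bibitem{LP} Levin, D.A., and Peres, Y. (2017), \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society.

\bibitem{Neyman} Neyman, A. (2013), The maximal variation of martingales of probabilities and repeated games with incomplete information. \emph{Journal of Theoretical Probability}, 26, 557--567.

\bibitem{Renault} Renault, J. (2006), The value of Markov chain games with lack of information on one side. \emph{Mathematics of Operations Research}, 31, 490--512.

\bibitem{Sand} Sandomirskiy, F. (2012), Repeated games of incomplete information with large sets of states. arXiv:1205.6791.

\bibitem{Schulman} Schulman, L.J. (1996), Coding for interactive communication. \emph{IEEE Transactions on Information Theory}, 42, 1745--1756.

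\bibitem{Sh} Shaiderman, D. (2025), On the monotonicity and rate of convergence of the Markovian persuasion value. arXiv:2512.06794.

\bibitem{SS} Shaiderman, D., and Solan, E. (2026), Value of information in dynamic decision making. arXiv:2608.29273.

\bibitem{Zil} Ziliotto, B. (2016), A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. \emph{Mathematics of Operations Research}, 41, 1522--1534. Numbering follows arXiv:1501.06525.

\end{thebibliography}

\end{document}
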